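# Non-reversibility forces predictability in stationary Gaussian time series

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal non-reversibility and predictability are both used as signatures of dynamics in neural recordings. Here, we ask how much of the second is implied by the first. We consider the non-reversibility index $\zeta\in[0,1]$ of Rutten et al. (2020), for discrete-time stationary Gaussian processes with square-summable covariance. We prove that the largest canonical correlation between the infinite past and the infinite future is at least $\zeta/\sqrt2$, and that their mutual information is at least $\frac12\operatorname{artanh}\zeta^2$. Neither bound depends on the number of outputs, and neither assumes a Markov model. A planar process attains the first bound at every $\zeta<1$. The second is asymptotically exact as $\zeta\to0$ and as $\zeta\to1$, and is within a factor $1.47$ of optimal at every $\zeta\in(0,1)$. Its proof rests on a dimension-free matrix inequality of Lebedev–Milin type. As a consequence, the non-reversibility of any noisy linear read-out certifies an explicit amount of predictive information in the latent process.

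## 1 Introduction

Population recordings mix activity generated by a dynamical system with fluctuations of other origins. Separating the two without fitting a transition function requires a statistical signature of dynamics.

One family of methods uses predictability. Dynamical Components Analysis (DCA; Clark et al., 2019), for example, looks for a projection whose past carries the most information about its future, under a Gaussian approximation.

A second family uses the arrow of time. Rutten et al. (2020) introduced an index $\zeta$ that compares the odd and even parts of a covariance function. They proved that $0\le\zeta\le1$ and built Gaussian process (GP) priors that cover this range. Sequential Components Analysis (SCA) searches for projections with large $\zeta$ (Rutten et al., 2020, Section 5; Rosinski, 2024).

Predictability does not imply non-reversibility, since every scalar GP is reversible. We ask about the other direction: *how unpredictable can a process with a given $\zeta$ be?* It is not obvious that there is any constraint. The index adds up asymmetry over infinitely many lags and over all pairs of outputs, so it might be made large by many individually useless correlations. It also depends on the coordinates of the process, whereas predictability does not.

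We show that there is a universal constraint. We determine the smallest possible past–future correlation exactly. We determine the smallest possible predictive information up to a factor that is below $1.47$ and tends to one at both ends of the range. In both cases, two outputs are enough to match the bound to the stated accuracy.

## 2 Background: non-reversibility and predictive information

**Notation** For a matrix $X$, we write $\bar X$ for its entrywise conjugate, $X^*$ for its adjoint, and $\|X\|$ for its Frobenius norm. Its Hermitian and skew-Hermitian parts are $X^h=(X+X^*)/2$ and $X^a=(X-X^*)/2$. We identify the frequency $\omega$ with $z=e^{i\omega}$, write $\langle\cdot\rangle$ for the average over $\omega$, and set $\|X\|_2^2=\langle\|X\|^2\rangle$. Hardy spaces of the unit disc $\mathbb D$ are denoted $\mathcal H^p$. Logarithms are natural.

Throughout, $\boldsymbol x(t)\in\mathbb R^M$, $t\in\mathbb Z$, is a zero-mean stationary GP with covariance $K(\tau)=\mathbb E[\boldsymbol x(t)\boldsymbol x(t+\tau)^\top]$ satisfying $0<\sum_\tau\|K(\tau)\|^2<\infty$. The index of Rutten et al. (2020, Eq. 6), written for binned time, is

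$$\zeta^2=\frac{\sum_\tau\|K(\tau)-K(-\tau)\|^2}{\sum_\tau\|K(\tau)+K(-\tau)\|^2}.\tag{1}$$

The spectral density $S(\omega)=\sum_\tau K(\tau)e^{-i\omega\tau}$ is positive semi-definite and satisfies $S(-\omega)=\bar S(\omega)=S(\omega)^\top$. By Parseval's identity,

$$\zeta^2=\frac{L-N}{L+N},\qquad L=\langle\operatorname{tr}S^2\rangle,\qquad N=\langle\operatorname{tr}S\bar S\rangle.\tag{2}$$

The *past* and the *future* are the closed linear spans of the variables $x_j(t)$ with $t<0$ and $t\ge0$, respectively. Let $\Gamma$ be the orthogonal projection from the future to the past. Its singular values are the canonical correlations. We measure predictability by

$$\rho=\|\Gamma\|_{\rm op},\qquad \mathcal I=-\tfrac12\log\det(1-\Gamma^*\Gamma),\tag{3}$$

where $\mathcal I=\infty$ unless $\Gamma$ is Hilbert–Schmidt with norm below one. Thus $\rho$ is the largest correlation between a linear feature of the past and one of the future. The *predictive information* $\mathcal I$ is the mutual information between past and future (Gelfand and Yaglom, 1959). It is the long-window limit of the DCA objective.

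Discrete time is essential to the question. For a mean-square continuous process, both past and future contain $\boldsymbol x(0)$, so $\rho=1$ and $\mathcal I=\infty$ whatever the kernel.

## 3 Non-reversible processes are predictable

### 3.1 The smallest past–future correlation

**Theorem 1.** *Every process as in Section 2, with any number of outputs, satisfies*

$$\rho\ \ge\ \zeta/\sqrt2.\tag{4}$$

*For each $\zeta\in[0,1)$, equality holds for some process with $M=2$. If $\zeta=1$, then $\rho=1$.*

We prove the inequality and the endpoint statement in Appendix B, and construct the extremal processes in Appendix F. The least possible correlation is therefore discontinuous in $\zeta$. It rises linearly towards $1/\sqrt2$ and jumps to one at $\zeta=1$.

### 3.2 The information required by an arrow of time

Although $\rho$ can stay bounded away from one as $\zeta\to1$, the predictive information must diverge. This is our main result.

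**Theorem 2.** *Every process as in Section 2, with any number of outputs, satisfies*

$$\mathcal I\ \ge\ \tfrac12\operatorname{artanh}\zeta^2,\qquad\text{equivalently}\qquad \zeta^2\le\tanh(2\mathcal I).\tag{5}$$

*For each $\zeta\in(0,1)$, there is a process with $M=2$ and finite $\mathcal I$ such that*

$$\mathcal I-\tfrac12\operatorname{artanh}\zeta^2\ \le\ \tfrac14\log\Big(1+\frac{\min(4\mathcal I,\,16\mathcal I^2)}{\pi}\Big).\tag{6}$$

The right-hand side of Eq. 6 is at most $\mathcal I/\pi$. It is also $o(\mathcal I)$, both as $\mathcal I\to0$ and as $\mathcal I\to\infty$. Hence the infimum $\mathcal I_{\min}(\zeta)$ over all processes with index $\zeta$ exceeds the bound in Eq. 5 by a factor of at most $\pi/(\pi-1)<1.47$, and

$$\mathcal I_{\min}(\zeta)\sim\frac{\zeta^2}2\quad(\zeta\to0),\qquad \mathcal I_{\min}(\zeta)\sim\frac14\log\frac1{1-\zeta}\quad(\zeta\to1).$$

We derive Eq. 5 next, and Eq. 6 in Section 4.

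### 3.3 Interpretation in the complex plane

Call $S$ *regular* if it is real-analytic and positive definite. In Appendix A, we reduce both inequalities to regular $S$ with $M\ge2$. Such a density has forward and backward spectral factorizations

$$S=HH^*=G^*G,\tag{7}$$

where $H$ and $G$ are holomorphic and invertible near $\overline{\mathbb D}$ and have real Taylor coefficients.

The key object is the product $V=GH$. On the circle, $\|V\|^2=\operatorname{tr}S^2$, so $\|V\|_2^2=L$. On the real diameter, $V$ is controlled by $N$. Indeed, Eq. 7 gives $\|H^\top H\|_2^2=\|GG^\top\|_2^2=N$. At $r\in(-1,1)$ both factors are real, so

$$\|V(r)\|^2=\operatorname{tr}(G^\top G\,HH^\top)(r)\le\|(GG^\top)(r)\|\,\|(H^\top H)(r)\|\le\frac N{1-r^2}.\tag{8}$$

The last step is the point-evaluation bound in $\mathcal H^2$. Strong non-reversibility means $N\ll L$, and so forces $V$ to grow substantially between the diameter and the circle.

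Three lemmas convert this growth into information. For a scalar or matrix function on the disc, define the Dirichlet energy

$$\mathcal E(f)=\frac1{2\pi}\int_{\mathbb D}\|\nabla f\|^2\,dA.$$

It is conformally invariant. For a harmonic function with boundary Fourier coefficients $f_k$, it equals $\sum_k|k|\|f_k\|^2$. Let $U=V(V^*V)^{-1/2}$ be the unitary polar factor of $V$. Let $u=\log\|V\|$, and let $\hat u$ be the harmonic function that agrees with $u$ on the circle.

**Lemma 1** (Appendix C). *For regular $S$, we have $\mathcal E(U)\le4\mathcal I$.*

**Lemma 2** (Appendix D). *Let $V$ be any $M\times M$ function, $M\ge2$, that is holomorphic and invertible near $\overline{\mathbb D}$. For every $z_0\in\mathbb D$,*
$$\mathcal E(\hat u)+2\big(\hat u(z_0)-u(z_0)\big)\le\mathcal E(U).$$

**Lemma 3** (Appendix E). *Let $\hat u$ be real, harmonic and smooth up to the circle, with $\hat u(\bar z)=\hat u(z)$. For some $r\in(-1,1)$,*
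$$\log\langle e^{2\hat u}\rangle\le\mathcal E(\hat u)+\hat u(0)+\hat u(r)+\tfrac12\log(1-r^2).$$

Lemma 3 is a reformulation of an inequality of Osgood et al. (1988). Lemmas 1 and 2 are the new ingredients, and neither contains a constant that depends on $M$.

*Proof of Eq. 5.* Since $V$ has real coefficients, Lemma 3 applies, and $\langle e^{2\hat u}\rangle=L$. Average Lemma 2 over the two points $z_0=0$ and $z_0=r$. Then use Lemma 1 and Eq. 8:

$$\log L\le\mathcal E(U)+u(0)+u(r)+\tfrac12\log(1-r^2)\le4\mathcal I+\log N.$$

By Eq. 2, $\log(L/N)=2\operatorname{artanh}\zeta^2$. ∎

### 3.4 Projections and latent variables

**Corollary.** *Let $\boldsymbol y(t)=C\boldsymbol x(t)+\boldsymbol\varepsilon(t)$ be nonzero, where $C$ is any real matrix and $\boldsymbol\varepsilon$ is stationary Gaussian white noise (possibly zero) independent of $\boldsymbol x$. Then*

$$\rho(\boldsymbol x)\ge\zeta(\boldsymbol y)/\sqrt2,\qquad\mathcal I(\boldsymbol x)\ge\tfrac12\operatorname{artanh}\zeta(\boldsymbol y)^2.$$

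*Proof.* The joint process $(\boldsymbol x,\boldsymbol\varepsilon)$ has the same nonzero canonical correlations as $\boldsymbol x$. Its past and future contain those of $\boldsymbol y$, and compressing an operator cannot increase its singular values. Now apply Theorems 1 and 2 to $\boldsymbol y$. ∎

With $\boldsymbol\varepsilon=0$, the index of any projection gives a lower bound on the long-window DCA objective. With noise, the index of the observations in a stationary GP factor model constrains the latents, whatever their number and mixing matrix.

## 4 Examples

Let $s\ge0$ be a square-integrable function of frequency, and write $s^\vee(\omega)=s(-\omega)$. With $\boldsymbol e=(1,i)^\top/\sqrt2$,

$$S=s\,\boldsymbol e\boldsymbol e^*+s^\vee\,\bar{\boldsymbol e}\bar{\boldsymbol e}^*\tag{9}$$

is the density of a real, rotation-invariant planar GP. It has $L=2\langle s^2\rangle$, $N=2\langle ss^\vee\rangle$ and $\zeta=\|s-s^\vee\|_2/\|s+s^\vee\|_2$.

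### 4.1 A damped rotation

Consider $\boldsymbol x(t+1)=aJ\boldsymbol x(t)+\boldsymbol\varepsilon(t+1)$, where $J$ is a quarter turn, $0<a<1$, and the noise is isotropic. Then $K(\tau)$ is proportional to $a^{|\tau|}J^{-\tau}$, which gives

$$\rho=a,\qquad\mathcal I=-\log(1-a^2),\qquad\zeta^2=\frac{2a^2}{1+a^4}.$$

Both bounds are met to leading order as $a\to0$. As $a\to1$, however, the rotation carries asymptotically twice the information that Eq. 5 requires.

### 4.2 A fractional rotation

Taking the square root of the rotation's spectrum closes this gap. Let $s=|1-iqz|^{-1}$ with $0<q<1$. For $k\ge1$, the Fourier coefficients of $\log s$ are $c_k=(iq)^k/(2k)$. The strong Szegő theorem, applied to the two scalar blocks of Eq. 9, gives

$$\mathcal I=\sum_{k\ge1}k|c_k|^2=-\tfrac14\log(1-q^2).$$

Moreover, $\langle s^2\rangle=(1-q^2)^{-1}=e^{4\mathcal I}$, and

$$\kappa:=\langle ss^\vee\rangle=\langle|1+q^2z^2|^{-1}\rangle=\sum_{n\ge0}\binom{2n}n^2\frac{q^{4n}}{16^n}\le1+\frac1\pi\log\frac1{1-q^4},$$

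because $\binom{2n}n\le4^n/\sqrt{\pi n}$ for $n\ge1$. Comparing power series in $q^2$ shows that $-\log(1-q^4)$ is at most both $4\mathcal I$ and $(4\mathcal I)^2$.

Since $L/N=e^{4\mathcal I}/\kappa$, the left-hand side of Eq. 6 equals $\frac14\log\kappa$, and Eq. 6 follows. Finally, $\zeta$ is continuous in $q$, tends to zero as $q\to0$, and by Eq. 6 tends to one as $q\to1$. It therefore takes every value in $(0,1)$, which completes the proof of Theorem 2.

## 5 Discussion

We have shown that a stationary Gaussian time series cannot have a pronounced arrow of time without being predictable. This gives quantitative support to the use of $\zeta$ as a proxy for dynamics. Rutten et al. (2020) pointed out the similarity between their approach and DCA, and Clark et al. (2019) noted that irreversibility is one reason why DCA differs from slow feature analysis. To our knowledge, no inequality between the two objectives was known.

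The closest quantitative results come from stochastic thermodynamics. There, correlation asymmetry gives lower bounds on cycle affinities (Ohga et al., 2023) and on entropy production (Raux et al., 2026; Ma et al., 2026) in systems with underlying Markov dynamics. Bhandari (2026) develops estimators for related quantities. Those results compare two measures of time asymmetry. In contrast, $\rho$ and $\mathcal I$ measure dependence, and can be large in reversible processes. Chen et al. (2015) showed that forward and backward prediction errors can differ for vector processes, and Ellison et al. (2009) observed that predictive information does not control a different notion, causal irreversibility.

Our proofs borrow several ideas:

- The description of past–future correlations by Hankel operators goes back to Helson and Szegő (1960); see Peller (2003).
- The derivative formula in Appendix C is a version of one in Widom (1974).
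- Integrating a differential inequality over concentric circles is the approach of Lebedev and Milin (see Milin, 1977).
- Lemma 1 was suggested by the convexity of Donaldson's (1985) functional, and the second loop in Appendix D by the convexity theorem of Atiyah and Pressley (1983). Neither result is used in the proofs.
- Extremals built from conformal maps are familiar from sharp inequalities for conjugate functions (Pichorides, 1972).

There are three limitations. We have not found $\mathcal I_{\min}(\zeta)$ exactly at intermediate $\zeta$. The bounds concern unrestricted windows, as they must, because all the asymmetry could sit at one very long lag. Finally, the proofs use only covariances. They extend to non-Gaussian stationary processes with $\rho$ and $\mathcal I$ defined by Eq. 3, but $\mathcal I$ is then the Gaussian approximation to the mutual information.

# Appendix

## A Reduction to regular spectra

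**Smoothing** Restricting to the range of $K(0)$ changes none of $\zeta,\rho,\mathcal I$, so we may assume $K(0)\succ0$. If then $M=1$, we have $\zeta=0$ and there is nothing to prove.

For $0<q<1$, let $K_q(\tau)=q^{|\tau|}K(\tau)$. Its density is a Poisson integral of $S$. It is real-analytic and bounded below by $\frac{1-q}{1+q}K(0)$, hence regular. By dominated convergence, $\zeta(K_q)\to\zeta(K)$ as $q\to1$.

The kernel $K_q$ is the covariance of $m(t)\boldsymbol x(t)$, where $m$ is an independent scalar GP with covariance $q^{|\tau|}$. The past and future of this product lie in the tensor products of the two pasts and of the two futures. Its operator $\Gamma$ is therefore a compression of $\Gamma_{\boldsymbol x}\otimes\Gamma_m$. Since $m$ is Markov, $\Gamma_m$ has rank one and norm $q$.

The quantities in Eq. 3 depend only on the covariance, so $\rho(K_q)\le\rho(K)$ and $\mathcal I(K_q)\le\mathcal I(K)$. It thus suffices to prove Eqs. 4 and 5 for regular $S$.

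**Factorization** We use the following classical fact (Clancey and Gohberg, 1981). A real-analytic positive definite matrix function on the circle can be written as $HH^*$ and as $G^*G$, with factors that are holomorphic and invertible near $\overline{\mathbb D}$. The factors are unique once their values at $0$ are required to be positive definite, and we adopt this normalization. Since $S(-\omega)=\bar S(\omega)$, uniqueness implies that the factors of $S$ have real coefficients.

On the circle, $V^*V=(H^*H)^2$, and therefore

$$(V^*V)^{1/2}=H^*H,\qquad U=GH^{-*}=G^{-*}H,\tag{10}$$

where $H^{-*}=(H^*)^{-1}$.

**Canonical correlations** Let $P_+$ be the projection of $L^2$ onto $\mathcal H^2$, let $P_-=1-P_+$, and let $T_f=P_+fP_+$ be the Toeplitz operator on $\mathcal H^2$. After complexification, the map

$$\sum_t\boldsymbol c_t^\top\boldsymbol x(t)\ \mapsto\ G\sum_t\boldsymbol c_tz^t$$

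is an isometry into $L^2$. It sends the future onto $\mathcal H^2$, and the past onto $G(\mathcal H^2)^\perp=U(\mathcal H^2)^\perp$. Hence

$$\rho=\|P_-U^*P_+\|_{\rm op},\qquad\mathcal I=-\tfrac12\log\det(T_UT_U^*).\tag{11}$$

## B The bound on the canonical correlation

Let $S$ be regular, and put $S^\pm=(S\pm S^\top)/2$, so that $\zeta=\|S^-\|_2/\|S^+\|_2$. The function $S^-$ is Hermitian, and it has mean zero because $K(0)$ is symmetric. Thus $S^-=F+F^*$, where $F$ is holomorphic, $F(0)=0$, $F^\top=-F$ and $\|F\|_2=\|S^-\|_2/\sqrt2$.

The Nehari–Page theorem (Page, 1970) states that $\|P_-fP_+\|_{\rm op}$ is the minimum over matrix functions $\Psi\in\mathcal H^\infty$ of $\operatorname{ess\,sup}\|f-\Psi\|_{\rm op}$. By Eq. 11, there is a function $W=U^*-\Psi$ with $\|W\|_{\rm op}\le\rho$ almost everywhere.

We have $\operatorname{tr}(S^-S^+)=0$, $\operatorname{tr}(FS)=\operatorname{tr}(U^*GFH)$ and $\langle\operatorname{tr}\Psi GFH\rangle=0$. Therefore

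$$\|S^-\|_2^2=2\operatorname{Re}\langle\operatorname{tr}FS\rangle=2\operatorname{Re}\langle\operatorname{tr}FX\rangle,\qquad X=HWG.$$

At almost every frequency, the Cauchy–Schwarz inequality gives

$$\|X\|^2=\operatorname{tr}(W^*H^*HW\,GG^*)\le\rho^2\operatorname{tr}S^2,$$
$$|\operatorname{tr}X\bar X|=\big|\operatorname{tr}\big(W(G\bar H)\bar W(\bar GH)\big)\big|\le\rho^2\|G\bar H\|^2=\rho^2\operatorname{tr}S\bar S.$$

Consequently,

$$\Big\|\frac{X-X^\top}2\Big\|^2=\frac{\|X\|^2-\operatorname{tr}X\bar X}2\le\rho^2\,\frac{\operatorname{tr}S^2+\operatorname{tr}S\bar S}2=\rho^2\|S^+\|^2.$$

Because $F$ is antisymmetric, only $(X-X^\top)/2$ contributes to $\operatorname{tr}FX$. Hence

$$\|S^-\|_2^2\le2\rho\|F\|_2\|S^+\|_2=\sqrt2\,\rho\,\|S^-\|_2\|S^+\|_2,$$

which is Eq. 4.

**The endpoint** For general $S$, the Wold decomposition gives $S\succeq HH^*$. Here $H\in\mathcal H^2$ is a possibly rectangular function with real coefficients, and $H(0)H(0)^\top$ is the one-step prediction error covariance. Then

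$$N\ge\|H^\top H\|_2^2\ge\|H(0)^\top H(0)\|^2.$$

If $\zeta=1$, then $N=0$, so the real matrix $H(0)$ vanishes. The entries of $\boldsymbol x(0)$ thus belong to the past, and $\rho=1$. ∎

## C Predictive information dominates the energy of the polar factor

Here we prove Lemma 1, by shrinking the circle.

**The deformation** For $\eta\le0$, let $V_\eta(z)=V(e^\eta z)$, with polar decomposition $V_\eta=U_\eta D_\eta$ on the circle. Factor $D_\eta=H_\eta^*H_\eta$ as in Appendix A, and put $G_\eta=V_\eta H_\eta^{-1}$. Then $U_\eta=G_\eta H_\eta^{-*}$. Since $U_\eta$ is unitary,

$$U_\eta=G_\eta^{-*}H_\eta,\qquad S_\eta:=H_\eta H_\eta^*=G_\eta^*G_\eta.$$

Define $\mathcal I(\eta)=-\frac12\log\det(T_{U_\eta}T_{U_\eta}^*)$. It is nonnegative, and $\mathcal I(0)=\mathcal I$ by Eq. 11.

The factors are $C^1$ in $\eta$ for the Banach algebra norm $\sum_k(1+|k|)\|f_k\|$. This follows from the inverse function theorem, applied to $H\mapsto H^*H$ on holomorphic functions with Hermitian value at $0$. The derivative of this map is $\delta\mapsto H^*(c+c^*)H$ with $c=\delta H^{-1}$. It is invertible: the positive frequencies of $c+c^*$ determine those of $c$, and $\delta(0)$ solves a Lyapunov equation with $H(0)^{-1}\succ0$.

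The same norm dominates the Hilbert–Schmidt norms of $P_\pm fP_\mp$. So $1-T_{U_\eta}T_{U_\eta}^*$ is $C^1$ in trace norm.

We now drop the subscript $\eta$, write a dot for $\partial_\eta$, and define the holomorphic functions

$$a=H^{-1}\dot H,\qquad b=\dot GG^{-1},\qquad A=zH^{-1}\partial_zH,\qquad B=z(\partial_zG)G^{-1}.$$

Differentiating $U=G^{-*}H$ and using $\dot V=z\partial_zV$ gives

$$\dot U=Ua-b^*U,\qquad\partial_\omega U=i(UA+B^*U),\qquad\dot V=BV+VA.\tag{12}$$

**The derivative of the information** The operator $T=T_U=T_{G^{-*}}T_H$ is invertible, and $\dot T=TT_a-T_b^*T$. With $X=TT^*$,

$$\dot XX^{-1}=\big(TT_{a+a^*}T^{-1}-T_{b+b^*}\big)-[X-1,T_b]X^{-1}.$$

The last term has trace zero, since $X-1$ is trace class and commutes with $X^{-1}$. Conjugating the first term by $T_{G^*}$ yields

$$-2\dot{\mathcal I}=\operatorname{tr}\big(T_HT_{(a+a^*)H^{-1}}-T_{G^*(b+b^*)}T_{G^{-*}}\big).$$

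Both products have the form $T_fT_g$ with $fg=\dot SS^{-1}$. Furthermore, $T_{fg}-T_fT_g=P_+fP_-gP_+$ has trace $\sum_{k\ge1}k\operatorname{tr}(f_kg_{-k})$.

In the first product $f$ is holomorphic, and this sum equals $\langle\operatorname{tr}(z\partial_zf)g\rangle=\langle\operatorname{tr}A(a+a^*)\rangle$. In the second, $g^*=G^{-1}$ is holomorphic with $z\partial_zG^{-1}=-G^{-1}B$, and the sum equals $-\langle\operatorname{tr}(b+b^*)B^*\rangle$. Write $(f,g)=\operatorname{Re}\langle\operatorname{tr}f^*g\rangle$. Taking real parts, we obtain

$$\dot{\mathcal I}=(A^h,a^h)+(B^h,b^h).\tag{13}$$

**Comparison with the energy** If $f$ and $g$ are holomorphic and $f(0)=0$, then $\langle\operatorname{tr}fg\rangle=0$. Hence

$$(f^h,g^h)=(f^a,g^a).\tag{14}$$

Set $\hat b=U^*bU$ and $\hat B=U^*BU$. This conjugation preserves inner products, as well as Hermitian and skew-Hermitian parts. By Eq. 12, the function $Z=U^*\dot U=a-\hat b^*$ is skew-Hermitian, and $R=-iU^*\partial_\omega U=A+\hat B^*$ is Hermitian. Therefore

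$$Z=a^a+\hat b^a,\qquad A^a=\hat B^a,\qquad R=A^h+\hat B^h.$$

Let $C=A^h-\hat B^h$. Eq. 14 gives $\|A^h\|_2=\|A^a\|_2=\|\hat B^a\|_2=\|\hat B^h\|_2$. Combining Eqs. 13 and 14, and using the parallelogram law,

$$\dot{\mathcal I}=(A^a,Z),\qquad\|R\|_2^2+\|C\|_2^2=4\|A^a\|_2^2.\tag{15}$$

The last identity in Eq. 12 reads $ZD+\dot D=\hat BD+DA$. Subtracting its adjoint gives

$$(Z-2A^a)D+D(Z-2A^a)=DC-CD.$$

In an eigenbasis of $D$ at a given frequency, with eigenvalues $\sigma_j>0$, this says

$$(Z-2A^a)_{jk}=\frac{\sigma_j-\sigma_k}{\sigma_j+\sigma_k}\,C_{jk}.$$

Thus $\|Z-2A^a\|_2^2\le\|C\|_2^2$. Expanding the square and using Eq. 15,

$$\|\dot U\|_2^2+\|\partial_\omega U\|_2^2=\|Z\|_2^2+\|R\|_2^2\le4\dot{\mathcal I}.$$

Integrate over $\eta\in[\eta_0,0]$, use $\mathcal I(\eta_0)\ge0$, and let $\eta_0\to-\infty$. The integral of the left-hand side tends to $\mathcal E(U)$. ∎

## D The energy of the polar factor controls the norm

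Here we prove Lemma 2. Composing $V$ with a Möbius automorphism of the disc reduces the claim to $z_0=0$. Write $z=e^{\eta+i\omega}$, with a dot for $\partial_\eta$ and a prime for $\partial_\omega$. Define

$$e=\|\dot U\|^2+\|U'\|^2,\qquad Y_1=V/\|V\|,\qquad Y_2=U(1-Y_1^*Y_1)^{1/2}.$$

Since $V$ is invertible and $M\ge2$, the singular values of $Y_1$ lie in $(0,1)$, so $Y_2$ is smooth.

**A pointwise estimate** We claim that

$$\|Y_1'\|^2+\|Y_2'\|^2+(u')^2\le e,\tag{16}$$
$$\operatorname{Im}\operatorname{tr}Y_1^*Y_1'=\dot u,\qquad\operatorname{Im}\operatorname{tr}Y_2^*Y_2'=\partial_\eta\log|\det V|-\dot u.\tag{17}$$

We need one differentiation rule. At a positive diagonal matrix $\operatorname{diag}(x_j)$, the map $UD\mapsto Ug(D)$ has a derivative in direction $E$ with entries

$$\frac{g(x_j)-g(x_k)}{x_j-x_k}E^h_{jk}+\frac{g(x_j)+g(x_k)}{x_j+x_k}E^a_{jk}.\tag{18}$$

The first quotient is read as a derivative when $x_j=x_k$. To verify this, solve $E=(\delta U)D+\delta D$ for skew-Hermitian $\delta U$ and Hermitian $\delta D$. This gives $\delta U_{jk}=2E^a_{jk}/(x_j+x_k)$. Then apply the divided-difference formula for the derivative of $g(D)$. For real $g$, the two terms of Eq. 18 are Hermitian and skew-Hermitian, so their squared norms add.

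Fix a point of the disc. Multiplying $V$ on both sides by constant unitaries, we may assume that $V=\operatorname{diag}(\sigma_j)$ there, with $\sigma_j>0$. Put $E=V'$, so that $\dot V=-iE$ by holomorphy. Write

$$E_{jj}=\sigma_j(\beta_j+i\alpha_j),\qquad p_j=\sin^2\theta_j=\sigma_j^2/\|V\|^2,$$

with $\alpha_j,\beta_j$ real and $0<\theta_j<\pi/2$. Then $u'=\sum p_j\beta_j$, $\dot u=\sum p_j\alpha_j$ and $\partial_\eta\log|\det V|=\sum\alpha_j$. Eq. 18 with $g=1$ gives

$$e=\sum_j(\alpha_j^2+\beta_j^2)+\sum_{j\ne k}\frac{4|E_{jk}|^2}{(\sigma_j+\sigma_k)^2}.\tag{19}$$

To differentiate the pair $(Y_1,Y_2)$, apply Eq. 18 at $Y_1$, in the direction $E/\|V\|-u'Y_1$, with the unit-vector-valued function $g(x)=(x,\sqrt{1-x^2})$.

*Off-diagonal entries.* The coefficient of $E^a_{jk}$ has length at most $2/(\sigma_j+\sigma_k)$. The coefficient of $E^h_{jk}$ has length

$$\frac1{\|V\|\cos\frac{\theta_j+\theta_k}2}\le\frac{\sqrt2}{\|V\|}\le\frac2{\sigma_j+\sigma_k},$$

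because $p_j+p_k\le1$ implies both $\theta_j+\theta_k\le\pi/2$ and $\sigma_j+\sigma_k\le\sqrt2\|V\|$. These entries therefore contribute at most the second sum in Eq. 19.

*Diagonal entries.* The $j$th entry is

$$(\beta_j-u')\sin\theta_j\,(1,-\tan\theta_j)+i\alpha_j(\sin\theta_j,\cos\theta_j).$$

This proves Eq. 17. The squared length of the entry is $\alpha_j^2+p_j(\beta_j-u')^2/(1-p_j)$. Since $\beta_j-u'=\sum_{k\ne j}p_k(\beta_j-\beta_k)$, Cauchy–Schwarz gives

$$\sum_j\frac{p_j(\beta_j-u')^2}{1-p_j}\le\sum_{j,k}p_jp_k(\beta_j-\beta_k)^2=2\sum_jp_j\beta_j^2-2(u')^2.$$

Also, using $(1-p_j)^2\ge\sum_{k\ne j}p_k^2$,

$$\sum_j\beta_j^2-2\sum_jp_j\beta_j^2+(u')^2=\sum_j(1-p_j)^2\beta_j^2+\sum_{j\ne k}p_jp_k\beta_j\beta_k\ge\sum_{j<k}(p_k\beta_j+p_j\beta_k)^2\ge0.$$

The diagonal entries thus contribute at most $\sum_j(\alpha_j^2+\beta_j^2)-(u')^2$. This proves Eq. 16.

**Averaging over a circle** Since $k^2\ge|k|$ for integers, every smooth matrix loop $Y$ satisfies

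$$\|Y'\|_2^2\ge|\langle\operatorname{Im}\operatorname{tr}Y^*Y'\rangle|.\tag{20}$$

Fix $\eta$ and let $\mu=\langle\dot u\rangle$. The function $\log|\det V|$ is harmonic on the disc, so its circular average does not depend on $\eta$. Eqs. 17 and 20 therefore give $\|Y_2'\|_2^2\ge\mu$.

Next, choose a periodic real function $\chi$ with $\chi'=\mu-\dot u$, and put $Y=e^{i\chi}Y_1$. Then $\operatorname{Im}\operatorname{tr}Y^*Y'=\mu$ and $\|Y'\|^2=\|Y_1'\|^2+\mu^2-\dot u^2$. By Eq. 20, $\|Y_1'\|_2^2\ge\mu+\langle(\dot u-\mu)^2\rangle$.

Insert both bounds into Eq. 16. In terms of the Fourier coefficients $u_k(\eta)$ of $u$,

$$\langle e\rangle\ge2\dot u_0+\sum_{k\ne0}\big(|\dot u_k|^2+k^2|u_k|^2\big)\ge\frac d{d\eta}\Big(2u_0+\sum_k|k||u_k|^2\Big).$$

The expression in parentheses tends to $2u(0)$ as $\eta\to-\infty$, and equals $2\hat u(0)+\mathcal E(\hat u)$ at $\eta=0$. Since $\int_{-\infty}^0\langle e\rangle\,d\eta=\mathcal E(U)$, the lemma follows. ∎

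## E The scalar inequality

We use the following result of Osgood et al. (1988); see also Widom (1988). If $w$ is real, harmonic and smooth up to the circle, and $\langle ze^w\rangle=0$, then

$$\log\langle e^w\rangle\le w(0)+\tfrac14\mathcal E(w).\tag{21}$$

To prove Lemma 3, let $\phi_r(z)=(z+r)/(1+rz)$ for $-1<r<1$. Put $\ell=\log|\partial_z\phi_r|$ and $w=2\hat u\circ\phi_r+\ell$. A change of variables gives $\langle e^w\rangle=\langle e^{2\hat u}\rangle$ and $\langle ze^w\rangle=\langle\phi_{-r}e^{2\hat u}\rangle$.

The latter average is real, by the symmetry of $\hat u$. It is continuous in $r$ and tends to $\mp\langle e^{2\hat u}\rangle$ as $r\to\pm1$. We can therefore choose $r$ to make it vanish.

We have $\ell(0)=\log(1-r^2)$, and the other Fourier coefficients of $\ell$ are $(-r)^{|k|}/|k|$. Thus $\mathcal E(\ell)=-2\log(1-r^2)$, and the Dirichlet inner product of $\ell$ with a harmonic function $h$ is $h(-r)-h(0)$. It follows that

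$$w(0)=2\hat u(r)+\log(1-r^2),\qquad\mathcal E(w)=4\mathcal E(\hat u)+4\big(\hat u(0)-\hat u(r)\big)-2\log(1-r^2).$$

Substituting into Eq. 21 proves the lemma. ∎

## F Planar processes with the smallest canonical correlation

White noise attains Eq. 4 at $\zeta=0$. Fix $0<r<1/\sqrt2$. We construct $s$ in Eq. 9 with $\rho\le r$ and $\zeta=\sqrt2\,r$.

**A conformal map** On the set $\mathcal A=\{w:|w|=r,\ |\operatorname{Re}w|<\frac12\}$, write $c=2\operatorname{Re}w$ and define

$$\Lambda(w)=\log\frac{1-c}{1+c}+\log\frac{1+w}{1-w}.$$

Its real and imaginary parts are

$$\operatorname{Re}\Lambda=-2\operatorname{artanh}c+\operatorname{artanh}\frac c{1+r^2},\qquad\operatorname{Im}\Lambda=\arctan\frac{2\operatorname{Im}w}{1-r^2}.$$

The real part is odd and strictly decreasing in $c$, and the imaginary part has the sign of $\operatorname{Im}w$. So $\Lambda$ is injective, and its image consists of the graph of a bounded, even, continuous function together with its mirror image. For $r<\frac12$, this function is defined on a compact interval and vanishes only at the endpoints. For $r\ge\frac12$, it is positive on all of $\mathbb R$.

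The region $\Omega$ between the two graphs is simply connected, contains $0$, and is symmetric about both axes. Let $\psi:\mathbb D\to\Omega$ be the conformal map with $\psi(0)=0$ and $\psi'(0)\in i\mathbb R_+$. By uniqueness, $\psi(\bar z)=-\overline{\psi(z)}$.

Since $\operatorname{Im}\psi$ is bounded, $\psi$ has finite boundary values almost everywhere, and they lie in $\partial\Omega=\Lambda(\mathcal A)$. Put $w(\omega)=\Lambda^{-1}(\psi(e^{i\omega}))$. Because $\Lambda(-\bar w)=-\overline{\Lambda(w)}$, we have $w(-\omega)=-\overline{w(\omega)}$.

**The spectrum** Let $f$ be holomorphic, with imaginary part equal to the Poisson integral of $\arg(1+w)$, and set $F=e^f$. Since $|\operatorname{Im}f|\le\arcsin r$, we have $(1-2r^2)|F|^2\le\operatorname{Re}F^2$. The mean value property then gives $F\in\mathcal H^2$. Hence

$$s=F/(1+w)$$

is positive almost everywhere and square-integrable.

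The function $F^\sharp(z)=\overline{F(\bar z)}$ has boundary values $s^\vee(1-w)$. The holomorphic function $f(z)-\overline{f(\bar z)}-\psi(z)$ has a bounded imaginary part that vanishes almost everywhere on the circle, and its real part vanishes at $0$. It is therefore zero, and $F/F^\sharp=e^\psi$. In particular, $F(0)=F^\sharp(0)$ and $s/s^\vee=(1-c)/(1+c)$.

**Its index** Let $p=(s+s^\vee)/2$ and $d=(s-s^\vee)/2=-cp$. Then

$$(F-F^\sharp)/2=d+pw=-p\bar w.$$

This function lies in $\mathcal H^2$ and vanishes at $0$, so its square has mean zero. Since $\operatorname{Re}w^2=c^2/2-r^2$, we get $\langle d^2\rangle=2r^2\langle p^2\rangle$. That is, $\zeta=\sqrt2\,r$.

**Its canonical correlation** Let $g$ and $h$ be trigonometric polynomials with nonnegative and negative frequencies, respectively. Then $\langle Fg\bar h\rangle=0$. Since $|s-F|=rs$,

$$|\langle sg\bar h\rangle|=|\langle(s-F)g\bar h\rangle|\le r\,\langle s|g|^2\rangle^{1/2}\langle s|h|^2\rangle^{1/2}.$$

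The same holds for $s^\vee$, using $F^\sharp$. In the basis $(\boldsymbol e,\bar{\boldsymbol e})$ the density is $\operatorname{diag}(s,s^\vee)$, so $\rho\le r$. Together with Eq. 4, this gives $\rho=\zeta/\sqrt2$ and completes the proof of Theorem 1. ∎
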